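# The Limits of Gaussian Universality in High-Dimensional Clustering with Unknown Local Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Gu showed that covariance projected spectral clustering keeps its Gaussian error exponent under bounded noise that is independent across unknown blocks of $m\ll n^{1/3}$ coordinates. We determine how large $m$ can be for any method. We study the symmetric two-component mixture with an incoherent center of norm of order $\Delta$, bounded noise and bounded covariances, for $n^{1+c}\le p\le n^{3-c}$ and $m\le p/\log^6 n$.

At the Gaussian exact recovery threshold, the Gaussian exponent is attainable up to an explicit block size of order $(p^3\log n/n)^{1/4}$. It is unattainable once $m$ exceeds this size by any constant factor greater than one. For larger blocks we find the new exact recovery threshold, apart from two borderline growth rates. It can exceed the Gaussian threshold by a power of $n$. If the blocks are known, the Gaussian threshold holds throughout.

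These results come from minimax bounds whose exponent is a minimum over an integer, the number of blocks that jump against the signal. For $\Delta^2\le p/n$, the bounds match down to any polynomially small risk if $m\le n^{o(1)}\Delta\sqrt p$ or $\Delta\sqrt p\ge n$. The procedure behind the upper bounds uses the class parameters and is not polynomial-time.

## 1 Introduction

Features of high-dimensional data often come in dependent groups that the analyst does not know. We study the effect of such dependence on clustering. We observe

$$
y_i=z_i\theta+E_i\in\mathbb R^p,\qquad i\in[n]. \tag{1}
$$

The pairs $(z_i,E_i)$ are i.i.d. and $z_i$ is uniform on $\{\pm1\}$. Given $z_i=\pm1$, the noise $E_i$ has a mean-zero law $F_\pm$ with covariance $\Sigma_\pm$. The loss of an estimate $\hat z$ is

$$
h(\hat z,z)=\min_{\varsigma\in\{\pm1\}}\frac1n\sum_{i=1}^n\mathbf 1\{\hat z_i\ne\varsigma z_i\}.
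$$

Fix constants $B\ge1$, $\kappa\ge1$ and $\mu>1$. Let $\Theta(\Delta,m)$ be the set of triples $(\theta,F_+,F_-)$ with the following properties.

1. *Separation and incoherence:* $\|\theta\|_2\ge\Delta$ and $\|\theta\|_\infty\le A:=\Delta\sqrt{\mu/p}$.
2. *Bounded noise:* $F_\pm$ is supported on $[-B,B]^p$, with $\|\Sigma_\pm\|\le\kappa$ and $\operatorname{Tr}(\Sigma_\pm^2)\le p$.
3. *Local dependence:* there is a partition of $[p]$ into blocks of size at most $m$ that are mutually independent under both $F_+$ and $F_-$.

The minimax risk is $\mathcal R=\inf_{\hat z}\sup_{\Theta(\Delta,m)}\mathbb E\,h(\hat z,z)$. As in Ndaoud (2022), exact recovery is *possible* if $n\mathcal R\to0$ and *impossible* if $\liminf n\mathcal R>0$.

For standard Gaussian noise and $\Delta^2=o(p/n)$, the optimal risk is $\exp(-(1+o(1))\mathsf{SNR}^2/2)$ when $\mathsf{SNR}\to\infty$, and exact recovery begins at $\Delta_0$ (Ndaoud, 2022). Here

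$$
\mathsf{SNR}=\Delta^2\sqrt{n/p},\qquad \Delta_0=\Big(\frac{2p\log n}{n}\Big)^{1/4}.
$$

Huang and Gu (2025, Theorem 3.5) proved that their COPO algorithm attains the Gaussian exponent under bounded, locally dependent noise. Their Assumption 3.4 forces $m\ll n^{1/3}$, and their lower bounds concern Gaussian noise. This leaves two questions.

- *How large can the blocks be before no method attains the Gaussian exponent?*
- *What replaces that exponent for larger blocks, and does it matter that the blocks are unknown?*

### 1.1 An Exponent That Counts Jumps

Define

$$
b=\frac{B\sqrt\mu\,m}{\sqrt p},\qquad \rho=\frac b\Delta,\qquad L=\log\Big(\Delta^2\vee\frac{n\Delta}{\sqrt p}\Big),
$$

$$
\mathcal E(\rho,L)=\min_{k\in\{0,1,2,\dots\}}\Big\{kL+\frac{\mathsf{SNR}^2}{2}(1-k\rho)_+^2\Big\}. \tag{2}
$$

**Theorem** (Informal; see Theorems 3.2 and 4.1). *Let $n^{1+c}\le p\le n^{3-c}$, $m\le p/\log^6n$, $\mathsf{SNR}\to\infty$ and $\Delta^2\le p/n$. Suppose that $m\le n^{o(1)}\Delta\sqrt p$ or $\Delta\sqrt p\ge n$. Then $\mathcal R$ equals $\exp(-\mathcal E(\rho,L))$, up to factors $1\pm\varepsilon$ in $\rho$ and in the exponent, and up to an arbitrarily small power of $n$ added to the risk.*

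Formula (2) can be read as follows. One block can move $\langle E_i,\theta\rangle$ by at most $BAm=\rho\Delta^2$, so it can erase a fraction $\rho$ of the margin. The covariance bound lets such jumps occur in a fraction of about $\Delta^{-2}$ of the samples. Jumps occurring in more than a fraction of about $\sqrt p/(n\Delta)$ of the samples recur in the same blocks and can be learned. A harmful jump therefore has probability about $e^{-L}$. A sample is misclustered when $k$ jumps erase part of the margin and the error in estimating $\theta$ erases the rest.

### 1.2 Consequences for Exact Recovery

For $n^{1+c}\le p\le n^{3-c}$ and $m\le p/\log^6n$, our bounds have three consequences.

- At $\Delta=\Delta_0$, the Gaussian exponent survives up to a block size of order $(p^3\log n/n)^{1/4}$ and no further. Corollary 4.3 gives the constant. For $p=n^2$ this size is $n^{5/4+o(1)}$, compared with $n^{1/3}$.
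- For polynomially larger blocks, and outside a borderline case, the exact recovery threshold is asymptotic to $2b$ or to $b$, until it saturates at $n^{1/2+o(1)}$ (Corollary 4.4).
- If the partition is known, the threshold remains $\Delta_0$ (Theorem 3.3 and Remark 1). The increase is thus the price of not knowing the blocks.

**Notation.** For $T\subseteq[p]$, the vector $x_T$ is $x$ with the coordinates outside $T$ set to zero. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on quantities declared fixed. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$.

**Organization.** Section 2 describes the procedure and related work. Section 3 gives the upper bounds. Section 4 gives the lower bounds and thresholds, and Section 5 concludes. All proofs are in the appendices.

## 2 Clustering by Grouping and Screening

### 2.1 The Procedure

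The blocks cannot be recovered in general. It suffices to divide the coordinates into a few large groups so that two different groups rarely jump together. A jump confined to one group can be detected, and discarding that group costs a vanishing fraction of the signal.

Fix $\eta\in(0,1/10]$ and $D>0$, and set

$$
n_0=\lfloor\eta n\rfloor,\quad N=\lceil\log^2n\rceil,\quad \tau=\frac{\Delta^2}{\log^4n},\quad r=\Big\lceil\Big(\frac{Am}{\tau}\Big)^2\log^2n\Big\rceil,\quad \delta=\frac{r\log^2n}{n_0}.
$$

Let $\mathcal U=\{u:\|u\|_1\le2Am,\ \|u\|_2\le2A\sqrt m\}$ and $\varphi_{u,u'}(y)=|\langle u,y\rangle|\wedge|\langle u',y\rangle|$. Choose disjoint sets $I_1,I_2,I_3\subset[n]$ of size $n_0$, and call their union the *pilot set*. Let $\hat{\mathbb P}$ be the empirical law of the rows in $I_1$.

**Algorithm 1.**

1. *Pilot direction.* For $t\in\{\pm1\}^{I_1}$ put $w_t=n_0^{-1}\sum_{j\in I_1}t_jy_j$. Call $w_t$ *eligible* if
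$$
\|w_t\|_\infty\le A+\frac{\log n}{\sqrt n},\qquad \|w_t\|_2\le\sqrt\mu\,\Delta+2B\sqrt{p/n_0}.
$$
Choose an eligible $w$ such that $|\langle w,y_j\rangle|\ge\Delta^2/2$ for at least half of the $j\in I_2$. Let $s(y)$ be $4\langle w,y\rangle/\Delta^2$ clipped to $[-1,1]$.

2. *Grouping.* Choose a partition $T_1,\dots,T_N$ of $[p]$ with all $|T_g|\le2p/N$ such that
$$
\hat{\mathbb P}(\varphi_{u,u'}\ge\tau/2)\le\delta\log n
$$
whenever $u,u'\in\mathcal U$ are supported in two different groups.

3. *Screening.* For a row $y_i$ outside the pilot set, let $\hat X_g$ be the median of means of $\{s(y_j)\langle (y_i)_{T_g},y_j\rangle\}_{j\in I_3}$. The number of batches is the smallest odd integer exceeding $8(D+2)\log n$. Let $\mathcal K$ be the union of the groups with $|\hat X_g|\le\Delta^2(\log n)^{-1/4}$.

4. *Voting.* With $V=p+n\Delta^4/\log^2n$, set
$$
\hat z_i=\operatorname{sign}\sum_j\psi\Big(\frac{\Delta^2}{V}\,s(y_j)\langle (y_i)_{\mathcal K},y_j\rangle\Big).
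$$
The sum runs over the $j\ne i$ outside the pilot set. The *linear vote* uses $\psi(t)=t$. The *Catoni vote* uses $\psi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2)$.

If a search fails, any default may be used. To label the pilot rows, we run the algorithm again with a disjoint pilot set. We align the signs of the two runs by majority on the rows labeled by both.

### 2.2 Related Work

The closest work is Huang and Gu (2025). The combination of bounded entries, unknown blocks and incoherent centers is taken from their Assumption 3.4, and our $\mathsf{SNR}$ corresponds to their $\mathsf{SNR}^{\mathsf{exc}}$. Their analysis uses the universality theory of Brailovskaya and van Handel (2024). It covers several clusters and an efficient algorithm, whereas our upper bounds are information-theoretic statements about model (1).

Sharp Gaussian thresholds are due to Ndaoud (2022) and Chen and Yang (2021). Chen and Zhang (2021) treat anisotropic Gaussian mixtures in low dimension. The guarantees of Giraud and Verzelen (2019) and Abbe, Fan and Wang (2022) depend on a sub-Gaussian norm, which can grow polynomially with $m$ in our class. Other work considers dependent Gaussian noise (Li and Yang, 2022), block-structured signals (Su and Qiu, 2025) and dependent labels (Kaddouri and Ndaoud, 2026). We know of no earlier clustering lower bound that depends on the size of the noise blocks.

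Several of our tools are classical. The competition between Gaussian deviations and large jumps goes back to Fuk and Nagaev (1971). Integer jump counts arise for truncated heavy tails in Kerriou and Mörters (2022). Those results describe the tail of a given sum, while a minimax bound must also decide which jumps can be detected. We use the influence function of Catoni (2012) and the median of means (see Lugosi and Mendelson, 2019). Step 2 is analyzed by Maurey's sampling argument, as in the margin bound of Schapire, Freund, Bartlett and Lee (1998). The reduction to testing one label when the others are revealed is standard; see Ndaoud (2022).

## 3 Theoretical Guarantees

**Assumption 3.1.** For a fixed $c_0\in(0,1)$, we have $n^{1+c_0}\le p\le n^{1/c_0}$. Moreover, $1\le m\le p/\log^6n$, $\mathsf{SNR}\to\infty$ and $\Delta^2=o(p)$.

In particular, $\Delta^2\ge\sqrt{p/n}\ge n^{c_0/2}$ for large $n$.

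### 3.1 Guarantee for Unknown Blocks

Put

$$
L'=\log\Delta^2+\log\Big(1\vee\frac{n}{m\vee\Delta\sqrt p}\Big).
$$

**Theorem 3.2.** *Under Assumption 3.1, fix $\varepsilon\in(0,1)$ and $D>0$. The following hold for all large $n$.*

1. $\mathcal R\le\exp\big(-(1-\varepsilon)\min\{\mathsf{SNR}^2/2,\ L'\}\big)$.
2. *If $p\le n^{3-c_0}$, then* $\mathcal R\le\exp\big(-(1-\varepsilon)\,\mathcal E((1+\varepsilon)\rho,L')\big)+n^{-D}$.

We have $L'=L$ if $\rho\le1$ or $\Delta\sqrt p\ge n$. The latter condition is automatic for $p\ge n^{5/3}$. We also have $L'=(1+o(1))L$ whenever $m\le n^{o(1)}\Delta\sqrt p$.

### 3.2 Guarantee for Known Blocks

Let $\mathcal R^{\mathsf{known}}$ be the minimax risk when the estimator is given the partition.

**Theorem 3.3.** *Under Assumption 3.1, for fixed $\varepsilon\in(0,1)$ and all large $n$,*

$$
\mathcal R^{\mathsf{known}}\le\exp\Big(-(1-\varepsilon)\frac{\mathsf{SNR}^2}{2}\Big)+O\Big(\frac{\log^6n}{n\Delta^2}\Big).
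$$

The last term is $o(1/n)$. With known blocks, exact recovery is therefore possible at $(1+\varepsilon)\Delta_0$ for every $m\le p/\log^6n$. By Theorem 3.2(1), the same is true with unknown blocks when $p\ge n^{3+c_0}$.

## 4 Minimax Lower Bounds and Recovery Thresholds

### 4.1 Lower Bounds from Hidden Jumps

**Theorem 4.1.** *Suppose that Assumption 3.1 holds and $\Delta^2\le p/n$. For fixed $\varepsilon\in(0,1)$ and $D>0$, and all large $n$,*

$$
\mathcal R\ge\exp\big(-(1+\varepsilon)\,\mathcal E((1-\varepsilon)\rho,L)\big)-n^{-D}.
$$

The next bound concerns the probability of exact recovery. It does not need $\Delta^2\le p/n$.

**Proposition 4.2.** *Suppose that Assumption 3.1 holds, $\Delta^2=o(n)$, and $\Delta\le(1-\varepsilon)b$ for a fixed $\varepsilon\in(0,1)$. Then*

$$
\inf_{\hat z}\sup_{\Theta(\Delta,m)}\mathbb P\big(h(\hat z,z)>0\big)\ge\frac1{2e}-o(1).
$$

**Remark 1.** The case $k=0$ in the proof of Theorem 4.1 uses independent coordinates, so it also bounds $\mathcal R^{\mathsf{known}}$. Together with Theorem 3.3, it gives $\mathcal R^{\mathsf{known}}=\exp(-(1+o(1))\mathsf{SNR}^2/2)$ under Assumption 3.1 whenever $\mathsf{SNR}^2\le(2+c_0)\log n$.

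**Remark 2.** The hard instances have a common covariance $(v+o(1))I_p$, with $v$ as close to $1$ as desired. Their second moments thus give no sign of difficulty. The lower bounds also persist for linearly independent centers, which Huang and Gu require. Indeed, add the known vector $\Delta p^{-1/2}\mathbf 1_p$ to every row. Under our prior this vector is w.o.p. asymptotically orthogonal to $\theta$, so the two new centers are incoherent and well conditioned.

### 4.2 The Critical Block Size

**Corollary 4.3.** *Let $p=n^{\gamma+o(1)}$ with $1<\gamma<3$, and let $m\le p/\log^6n$. Put $\lambda_0=\max\{(\gamma-1)/2,(3-\gamma)/4\}$. Suppose that $\mathsf{SNR}^2=(2s_0+o(1))\log n$ with $s_0>\lambda_0$ fixed, and define*

$$
m_c=\frac{1-\sqrt{1-\lambda_0/s_0}}{B\sqrt\mu}\Big(\frac{2s_0\,p^3\log n}{n}\Big)^{1/4}.
$$

1. *If $m\le m_c$, then $\mathcal R=\exp(-(1+o(1))\mathsf{SNR}^2/2)$.*
2. *If $m\ge(1+\varepsilon)m_c$ for a fixed $\varepsilon>0$, then $\mathcal R\ge\exp(-(1-c)\mathsf{SNR}^2/2)$ for some $c>0$ and all large $n$.*

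The case $s_0=1$ corresponds to $\Delta=\Delta_0$.

### 4.3 The Exact Recovery Threshold

**Corollary 4.4.** *Let $n^{1+c_0}\le p\le n^{3-c_0}$ and $m\le p/\log^6n$. Suppose that $L/\log n$, evaluated at $\Delta=\Delta_0\vee b$, converges to $\lambda$. Then $\lambda\ge1/3$, and the following hold for every sufficiently small fixed $\varepsilon>0$.*

1. *Suppose that $\lambda<1$ and $\lambda\notin\{1/3,1/2\}$. Define, with the maximum taken over integers,*
$$
\Delta^*=\max_{0\le k<1/\lambda}\frac{kb+\sqrt{k^2b^2+4\Delta_0^2\sqrt{1-k\lambda}}}{2}.
$$
*Exact recovery is possible at $\Delta=(1+\varepsilon)\Delta^*$ and impossible at $\Delta=(1-\varepsilon)\Delta^*$.*
2. *If $\lambda\ge1$, exact recovery is possible at $\Delta^2=n^{1+\varepsilon}$ and impossible at $\Delta^2=n^{1-\varepsilon}$.*

At most two jumps enter the formula for $\Delta^*$. Table 1 displays the regimes in one example.

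**Table 1.** Exact recovery thresholds for $p=n^{3/2}$ and $m=n^t$.

| Block size | Unknown blocks | Known blocks | Source of errors with unknown blocks |
|---|---|---|---|
| $0\le t<7/8$ | $\Delta_0=n^{1/8+o(1)}$ | $\Delta_0$ | estimation of $\theta$ |
| $7/8<t<1$ | $2B\sqrt\mu\,n^{t-3/4}$ | $\Delta_0$ | two jumps |
| $1<t<5/4$ | $B\sqrt\mu\,n^{t-3/4}$ | $\Delta_0$ | one jump |
| $5/4\le t<3/2$ | $n^{1/2+o(1)}$ | $\Delta_0$ | one jump, limited by the variance |

## 5 Conclusion and Discussion

For $n^{1+c}\le p\le n^{3-c}$, the Gaussian exact recovery threshold tolerates unknown blocks of size up to order $(p^3\log n/n)^{1/4}$. No refinement of COPO, and no other method, can go beyond the limit in Corollary 4.3 over this class. Past that limit, the center and the covariances no longer determine the difficulty of clustering.

Three questions remain open. We do not show that COPO, or any polynomial-time method, reaches $m_c$. When $\Delta\sqrt p<n$ and $m$ is polynomially larger than $\Delta\sqrt p$, we only locate the cost of a jump between $L'$ and $L$. This gap does not affect Corollaries 4.3 and 4.4. Finally, our upper bounds do not cover general centers or more than two clusters.

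## Appendix A. Proofs of the Lower Bounds

### A.1 Step 1: Construction of the Prior

Fix an integer $k\ge0$. If $k\ge1$, assume that $\rho\gtrsim1$. For a small fixed $\eta>0$, set

$$
\beta=(1-\eta)B,\quad v=(1-\eta)^2,\quad a=(1-\eta)A,\quad f=\frac{(1+\eta)\Delta^2}{pa^2}=\frac{1+\eta}{\mu(1-\eta)^2}\le1 .
$$

Note that $a=o(1)$. Let $\nu$ be the symmetric law on $\{0,\pm\beta\}$ with variance $v$, and let $\nu_t(x)=\nu(x)(1+tx/v)$. For $|t|\le a$, this is a probability law with mean $t$ and second moment $v$.

If $k=0$, put $\pi=l=0$. Otherwise put

$$
\pi=\min\Big\{\frac{(1-\eta)m}{fp},\ \frac{a}{k(a+\beta)}\Big\},\qquad l=\lfloor1/\pi\rfloor .
$$

The first entry of the minimum, multiplied by $\beta/a$, equals $(1-\eta)^3\rho/(1+\eta)\ge(1-4\eta)\rho$. Hence $\pi\asymp a\asymp\Delta/\sqrt p$ when $k\ge1$. For every $k$,

$$
\alpha:=1-k\pi(1+\beta/a)\quad\text{satisfies}\quad 0\le\alpha\le\big(1-k(1-4\eta)\rho\big)_+ . \tag{3}
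$$

Draw the pairs $(\sigma_j,c_j)$ independently for $j\in[p]$, as follows. The sign $\sigma_j$ equals each of $\pm1$ with probability $f/2$, and equals $0$ otherwise. If $\sigma_j\ne0$, then $c_j$ equals each element of $[l]$ with probability $\pi$, and equals $0$ otherwise. If $\sigma_j=0$, then $c_j=0$. The blocks are $S_c=\{j:c_j=c\}$ for $c\in[l]$, together with the remaining coordinates as singletons.

Let $q=o(1/(\Delta\sqrt p))$. Draw i.i.d. Bernoulli$(q)$ jump indicators $J_{ic}$ for $i\in[n]$ and $c\in[l]$, and put $J_{i0}=0$. Set $x_{ij}=-\beta\sigma_j$ if $J_{ic_j}=1$. Otherwise draw $x_{ij}\sim\nu_{a\sigma_j}$ independently. Finally, let $y_i=z_ix_i$.

**Lemma A.1.** *Given $(\sigma_j,c_j)_{j\le p}$, the data follow model (1). The parameter lies in $\Theta(\Delta,m)$ w.o.p.*

*Proof.* The $x_i$ are conditionally i.i.d. with independent blocks. Take $\theta$ to be their mean and $E_i=z_i(x_i-\theta)$. Then

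$$
\theta_j=\sigma_j\big(a-q(a+\beta)\mathbf 1\{c_j\ne0\}\big).
$$

Since $q=o(a)$, we have $\|\theta\|_\infty\le a$ and $|E_{ij}|\le\beta+a\le B$. By Chernoff's bound, w.o.p. $\|\theta\|_2^2\ge(1-o(1))fpa^2\ge\Delta^2$.

The expected size of $S_c$ is $fp\pi\asymp\Delta\sqrt p$. So w.o.p. all $|S_c|\le fp\pi/(1-\eta)\le m$. On $S_c$ the covariance is

$$
(1-q)(v-a^2)I+q(1-q)(a+\beta)^2\sigma_{S_c}\sigma_{S_c}^\top ,
$$

and singletons have variance $v-o(1)$. As $q|S_c|=o(1)$, we obtain $\|\Sigma_\pm-vI\|=o(1)$. Both covariance constraints follow because $v<1$. ∎

### A.2 Step 2: Reduction to Testing One Label

Given an estimator $\hat z$, define $\tilde z_i=\hat z_i\operatorname{sign}(\sum_{j\ne i}\hat z_jz_j)$. If $h(\hat z,z)<1/4$, then $|\sum_j\hat z_jz_j|>n/2$. For $n\ge4$, all these signs then equal the optimal alignment. Consequently,

$$
\frac1n\sum_i\mathbf 1\{\tilde z_i\ne z_i\}\le h+\mathbf 1\{h\ge1/4\}\le5h .
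$$

Let $e(J)$ be the Bayes error for $z_n$ under the prior, when $J$ and $z_1,\dots,z_{n-1}$ are revealed. Exchangeability of the rows and Lemma A.1 give, for every $C$,

$$
\mathcal R\ge\tfrac15\,\mathbb E\,e(J)-O(n^{-C}). \tag{4}
$$

### A.3 Step 3: The Law of One Column

Given $J$ and $z$, the $p$ columns of the data are i.i.d., because the $(\sigma_j,c_j)$ are. Write a column as $(\mathbf x,y)$, where $\mathbf x=(x_{ij})_{i<n}$ and $y=y_{nj}$. Let $P_\pm$ be its law when $z_n=\pm1$. Then $P_-(\mathbf x,y)=P_+(\mathbf x,-y)$.

Put $M_c=\{i<n:J_{ic}=1\}$. Call $J$ *good* if both of the following hold:

- Row $n$ jumps in exactly $k$ blocks, each of which has $M_c=\emptyset$.
- $\pi\,\#\{c:M_c\ne\emptyset\}\le(\log n)^{-1/2}$.

Let $P_0$ be the law of $(\sigma,\mathbf x)$ in the absence of jumps, with expectation $\mathbb E_0$. The actual law of $(\sigma,\mathbf x)$ has a density $W$ with respect to $P_0$. For $\sigma=0$ we have $W=1$. For $\sigma\ne0$,

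$$
W=1+\pi\sum_{c=1}^l(\ell_c-1),\qquad \ell_c=\prod_{i\in M_c}\frac{\mathbf 1\{x_i=-\beta\sigma\}}{\nu_a(-\beta)} .
$$

Set $\omega(J)=\mathbb E_0(W-1)^2$.

**Lemma A.2.** *Uniformly over good $J$,*

$$
e(J)\ge\tfrac14\exp\big(-(1+o(1))\Psi/2-3\sqrt\Psi\big),
$$

*where $\Psi=\Psi(J)\ge0$ satisfies*

$$
\sqrt\Psi\le(1+o(1))\Big\{\frac{1+\eta}{v}\,\alpha\,\mathsf{SNR}\,e^{Cna^2}+\sqrt{pa^2\omega(J)/v}\Big\}.
$$

*Proof.* The $k$ blocks in which row $n$ jumps have $\ell_c=1$. Thus, for $\sigma\ne0$ and $z_n=1$, the joint mass of $(\sigma,\mathbf x,y)$ is

$$
P_0(\sigma,\mathbf x)\big[(W-k\pi)\nu_{a\sigma}(y)+k\pi\mathbf 1\{y=-\beta\sigma\}\big].
$$

For $\sigma=0$ it is $P_0(0,\mathbf x)\nu(y)$. The measure in brackets has first moment $a\sigma(\alpha+W-1)$. Any measure on $\{0,\pm\beta\}$ with first moment $t$ has odd part $ty\nu(y)/v$. Therefore

$$
\frac{P_+-P_-}{2}(\mathbf x,y)=\frac{ay\nu(y)}{v}\,P_0(\mathbf x)\,\mathbb E_0\big[\sigma(\alpha+W-1)\mid\mathbf x\big]. \tag{5}
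$$

Let $Q=(P_++P_-)/2$ and write $P_\pm=(1\pm u)Q$. Goodness gives $W\ge1-(\log n)^{-1/2}$, so

$$
Q(\mathbf x,y)\ge\nu(y)P_0(\mathbf x)\,\mathbb E_0[W-k\pi\mid\mathbf x]\ge(1-o(1))\nu(y)P_0(\mathbf x).
$$

Also $|\alpha+W-1|\le1\vee W\le2(W-k\pi)$, which gives $|u|\le2a\beta/v=o(1)$. Define $\Psi=p\,\mathbb E_Qu^2$. By (5) and the triangle inequality in $L^2(P_0)$,

$$
\sqrt\Psi\le(1+o(1))\sqrt{pa^2/v}\,\Big(\alpha\,\big\|\mathbb E_0[\sigma\mid\mathbf x]\big\|_{L^2(P_0)}+\sqrt{\omega(J)}\Big).
$$

To bound the first norm, let $\Lambda_\pm=\prod_{i<n}(1\pm ax_i/v)$. The density of $P_0(\mathbf x)$ with respect to $\nu^{\otimes(n-1)}$ is

$$
1-f+\tfrac f2(\Lambda_++\Lambda_-)\ge\sqrt{\Lambda_+\Lambda_-}\ge e^{-Cna^2}.
$$

Moreover,

$$
\mathbb E_\nu(\Lambda_+-\Lambda_-)^2=2(1+a^2/v)^{n-1}-2(1-a^2/v)^{n-1}\le\frac{4na^2}{v}e^{na^2/v}.
$$

The conditional mean $\mathbb E_0[\sigma\mid\mathbf x]$ equals $f(\Lambda_+-\Lambda_-)/2$ divided by the density above. Its squared norm is thus at most $f^2na^2e^{C'na^2}/v$. The bound on $\Psi$ follows from $fa^2\sqrt{np}=(1+\eta)\mathsf{SNR}$.

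Finally, with $u_j$ the value of $u$ at column $j$,

$$
e(J)=\tfrac12\,\mathbb E_{Q^{\otimes p}}\min\Big\{\prod_j(1+u_j),\ \prod_j(1-u_j)\Big\}.
$$

We have $\mathbb E_Qu=0$ and $\operatorname{Var}(\sum_ju_j^2)\le\|u\|_\infty^2\Psi$. By Chebyshev's inequality, both $|\sum_ju_j|\le2\sqrt\Psi$ and $\sum_ju_j^2\le\Psi+\sqrt\Psi$ hold with probability at least $1/2$. On this event, apply $\log(1\pm u)\ge\pm u-(1+o(1))u^2/2$. ∎

### A.4 Proof of Theorem 4.1

Write $\mathcal E=\mathcal E((1-\varepsilon)\rho,L)$, which tends to infinity. We may assume that $\mathcal E\le D\log n$, since otherwise the claim is trivial. As $L\ge(c_0/2)\log n$, the minimizing $k$ is bounded. By passing to subsequences, we take it to be constant.

We first check that $\rho\gtrsim1$ if $k\ge1$. This is clear if $k\rho\ge1/2$. If $k\rho<1/2$, then $\mathsf{SNR}^2\le8D\log n$. Comparison with $k=0$ gives $kL\le k\rho\,\mathsf{SNR}^2$, so again $\rho\gtrsim1$.

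Use the prior with this $k$, with $\eta\le\varepsilon/8$, and with

$$
q=\frac1{(n\vee\Delta\sqrt p)\log n}.
$$

If $k=0$, then $J$ is empty and good, and $\omega=0$.

If $k\ge1$, then $lq\asymp e^{-L}/\log n$. Row $n$ therefore has exactly $k$ jumps with probability $e^{-(1+o(1))kL}$. Given this event, $J$ is good with probability $1-o(1)$, by Markov's inequality and $nq\le1/\log n$.

Put $\Gamma=1/\nu_a(-\beta)=O(1)$. Under $P_0$, given $\sigma\neq0$, the product $\ell_c\ell_{c'}$ has mean $\Gamma^{|M_c\cap M_{c'}|}$ and each $\ell_c$ has mean one. Thus

$$
\omega(J)=f\pi^2\sum_{c,c'}\big(\Gamma^{|M_c\cap M_{c'}|}-1\big),
$$

which does not depend on row $n$. The size $|M_c\cap M_{c'}|$ is binomial with $n-1$ trials and success probability $q$ if $c=c'$, or $q^2$ otherwise. Hence

$$
pa^2\,\mathbb E\,\omega(J)\lesssim pa^4(nlq+nl^2q^2)\lesssim\mathsf{SNR}^2\,lq\lesssim\frac{n\Delta^2}{p\log n}\le\frac1{\log n}.
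$$

So $pa^2\omega(J)\le(\log n)^{-1/2}$ with probability $1-o(1)$.

If $\alpha>0$, then (3) gives $1-k(1-\varepsilon)\rho\ge\varepsilon/2$. In that case $\mathsf{SNR}^2=O(\log n)$, and $na^2\lesssim\mathsf{SNR}^2/\Delta^2=o(1)$. Whether or not $\alpha$ vanishes, the quantity in Lemma A.2 therefore satisfies

$$
\sqrt\Psi\le(1+O(\eta))\big(1-k(1-\varepsilon)\rho\big)_+\mathsf{SNR}+o(1)
$$

on a set of good $J$ of probability at least $e^{-(1+o(1))kL}$. It follows that $\mathbb E\,e(J)\ge\exp(-(1+O(\eta))\mathcal E)$. Take $\eta$ small and apply (4). ∎

### A.5 Proof of Proposition 4.2

Use the prior with $k=1$ and $\eta\le\varepsilon/4$, so that $\alpha=0$ by (3). Take $q=1/(nl)$. This is allowed, because $q\Delta\sqrt p\asymp\Delta^2/n\to0$.

With probability tending to $1/e$, the array $J$ has exactly one nonzero entry, say in row $i$. Let row $i$ play the role of row $n$. Then $W\equiv1$, so (5) vanishes. Given $J$ and $z$, the law of the data is thus unchanged when $z_i$ is flipped. These two label vectors define different partitions, so every estimator errs with conditional probability at least $1/2$. Lemma A.1 completes the proof. ∎

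## Appendix B. Proofs of the Upper Bounds

All estimates below are uniform over $\Theta(\Delta,m)$. We have $\Delta\le\|\theta\|_2\le\sqrt\mu\,\Delta$, and $y_i\in[-2B,2B]^p$ for large $n$. By merging blocks, we may assume that there are at most $2p/m+1$ of them. The letter $S$ always denotes a block.

Put $\bar\Sigma=(\Sigma_++\Sigma_-)/2$, so that $\mathbb E\,y_iy_i^\top=\theta\theta^\top+\bar\Sigma$. Define

$$
\varpi=n^{-D-1}+\mathbf 1\{\rho>1\}\frac{\log^6n}{n\Delta^2}.
$$

Replacing $w$ by $-w$ reverses every vote in Algorithm 1. We therefore assume that $\langle w,\theta\rangle\ge0$, and we count a tied vote as an error.

### B.1 Step 1: The Pilot Direction

For a fresh row $y=z\theta+E$, define $\theta'=\mathbb E[s(y)y\mid w]$.

**Lemma B.1.** *With probability $1-O(\varpi)$, Step 1 succeeds and $\|\theta'_S-\theta_S\|_2=o(A\sqrt{|S|})$ uniformly in $S$.*

*Proof.* For $t=z_{I_1}$, we have $w_t=\theta+\bar E$ with $\bar E=n_0^{-1}\sum_{j\in I_1}z_jE_j$. Condition on the labels in $I_1$. Hoeffding's inequality gives $\|\bar E\|_\infty\le\log n/\sqrt n$ w.o.p.

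The variables $\|\bar E_S\|_2^2\wedge(|S|\log^2n/n)$ are independent, and their sum has mean at most $B^2p/n_0$. By Hoeffding's inequality, this sum exceeds its mean by $p/n$ with probability at most $\exp(-2p/(m\log^4n))\le e^{-2\log^2n}$. Hence this $w_t$ is w.o.p. eligible.

Next, $\langle\theta,\bar E\rangle$ has variance $O(\Delta^2/n)$. It is a sum of independent centered terms bounded by $\rho\Delta^2/n_0$. Thus $|\langle\theta,\bar E\rangle|\le\Delta^2/4$ with probability $1-O(\varpi)$. Here we use Bernstein's inequality if $\rho\le1$, and Chebyshev's inequality otherwise.

Now condition on the rows in $I_1$. Every eligible vector has norm $o(\Delta^2)$. So there is a $q_0=o(1)$ such that $\mathbb P(|\langle w_t,E\rangle|>\Delta^2/8)\le q_0$ for all eligible $w_t$. The probability that some eligible $w_t$ has this event on at least half of $I_2$ is at most $4^{n_0}q_0^{n_0/2}\le e^{-n_0}$.

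Outside these exceptional events, the vector with $t=z_{I_1}$ passes the test in Step 1. Moreover, every vector that passes has $|\langle w,\theta\rangle|\ge3\Delta^2/8$. Consequently, $s(y)=z$ with probability at least $1-q_0$.

Write $\theta'=\mathbb E[zs(y)]\,\theta+\mathbb E[s(y)E]$. The first coefficient lies in $[1-2q_0,1]$. Given $z$, the vector $E_S$ is centered and independent of $y-E_S$. For a unit vector $u$ supported on $S$, the Lipschitz property of $s$ and the Cauchy–Schwarz inequality give

$$
\mathbb E[s(y)\langle E,u\rangle]=\mathbb E\big[(s(y)-s(y-E_S))\langle E,u\rangle\big]\le\frac{4\kappa\|w_S\|_2}{\Delta^2}.
$$

By eligibility, the right side divided by $A\sqrt{|S|}$ is $O(\Delta^{-2}+\log n/(\Delta\,\mathsf{SNR}))=o(1)$. ∎

On the event of Lemma B.1, we have

$$
\|\theta'-\theta\|_2=o(\Delta),\qquad B\|\theta'_S\|_1\le(1+o(1))\rho\Delta^2,\qquad \theta'_{S\cap T}\in\mathcal U\ \text{ for all }T\subseteq[p]. \tag{6}
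$$

### B.2 Step 2: The Groups

**Lemma B.2.** *W.o.p., Step 2 succeeds, and every partition it can return has the following property. For all $u,u'\in\mathcal U$ supported in different groups, a fresh row satisfies*

$$
\mathbb P\big(|\langle u,E\rangle|>\tau,\ |\langle u',E\rangle|>\tau\mid z\big)\lesssim\delta\log n .
$$

*Proof.* We first show that, w.o.p. and simultaneously for all $u,u'\in\mathcal U$, the function $\varphi=\varphi_{u,u'}$ satisfies

$$
\hat{\mathbb P}(\varphi\ge\tfrac\tau2)\le2\,\mathbb P(\varphi\ge\tfrac\tau4)+C\delta,\qquad
\mathbb P(\varphi\ge\tfrac{3\tau}4)\le2\,\hat{\mathbb P}(\varphi\ge\tfrac\tau2)+C\delta. \tag{7}
$$

Consider the random vector equal to $2Am\operatorname{sign}(u_j)e_j$ with probability $|u_j|/(2Am)$ for each $j$, and to zero otherwise. Let $\tilde u$ be the average of $r$ independent copies. Define $\tilde u'$ in the same way, and put $\tilde\varphi=\varphi_{\tilde u,\tilde u'}$. For each fixed $y\in[-2B,2B]^p$, Hoeffding's inequality gives $|\tilde\varphi(y)-\varphi(y)|\le\tau/8$, except with probability $4e^{-c\log^2n}=o(\delta)$.

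Over all $u,u'$, there are at most $(2p+1)^{2r}=e^{O(r\log n)}$ possible functions $\tilde\varphi$. Apply Bernstein's inequality at level $e^{-r\log^2n}$ and take a union bound. W.o.p., every event $G=\{\tilde\varphi\ge t\}$ with $t\in\{3\tau/8,5\tau/8\}$ then satisfies

$$
\hat{\mathbb P}(G)\le2\,\mathbb P(G)+C\delta,\qquad \mathbb P(G)\le2\,\hat{\mathbb P}(G)+C\delta .
$$

Averaging over $(\tilde u,\tilde u')$ proves (7).

For $u\in\mathcal U$, we have $|\langle u,\theta\rangle|\le2A^2m\le2\mu\Delta^2/\log^6n\le\tau/8$. Assign the true blocks one at a time to the currently smallest group. This gives $N$ groups of size at most $p/N+m\le2p/N$.

For $u,u'$ supported in two of these groups, conditional independence and Chebyshev's inequality give

$$
\mathbb P(\varphi\ge\tau/4)\lesssim\Big(\frac{A^2m}{\tau^2}\Big)^2\le r\,\frac{A^2}{\tau^2}=\frac{r\mu\log^8n}{p\Delta^2}\le\delta .
$$

By the first part of (7), this partition is feasible in Step 2.

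For any feasible partition, the second part of (7) gives $\mathbb P(\varphi\ge3\tau/4)\lesssim\delta\log n$. The event in the lemma implies $\varphi\ge3\tau/4$. Conditioning on $z$ costs a factor of at most two. ∎

### B.3 Step 3: Screening

Condition on rows in $I_1\cup I_2$ for which Lemmas B.1 and B.2 hold. Let $y=z\theta+E$ be the row to be labeled, and condition also on $z$. Define

$$
X_{S,g}=\langle E_{S\cap T_g},\theta'\rangle,\qquad X_g=\sum_SX_{S,g}.
$$

The vectors $(X_{S,g})_{g\le N}$ are centered and independent over $S$, and $\sum_{S,g}\mathbb EX_{S,g}^2\lesssim\Delta^2$.

Call a term *large* if $|X_{S,g}|>\tau$. Call a block *active* if it has a large term, and *split* if it has at least two. Let $k$ be the number of split blocks.

**Lemma B.3.** *For every $j\ge1$, we have $\mathbb P(k\ge j)\le e^{-(1-o(1))jL'}$. There is also a constant $k_0$ such that the following hold with probability $1-O(\varpi)$ over $E$ and the rows in $I_3$.*

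1. *$k\le k_0$ and $|\langle y_{\mathcal K},\theta\rangle|\le\Delta^2\sqrt n/\log n$.*
2. *If $k\rho\le1$, then for a fresh row $y'$, the variable $\xi=z\,s(y')\langle y_{\mathcal K},y'\rangle$ satisfies*
$$
\mathbb E_{y'}\xi\ge(1-k\rho-o(1))\Delta^2,\qquad \mathbb E_{y'}\xi^2\le(1+o(1))V .
$$

*Proof. Counting split blocks.* Chebyshev's inequality gives

$$
\sum_S\mathbb P(S\text{ is active})\lesssim\frac{\Delta^2}{\tau^2}=\frac{\log^8n}{\Delta^2}. \tag{8}
$$

If $2BAm\le\tau$, no block can be active. Otherwise $r\le n^{o(1)}m^2/(p\Delta^2)$. In that case, (6) and Lemma B.2 give

$$
\sum_S\mathbb P(S\text{ is split})\lesssim\frac pm N^2\delta\log n\le n^{o(1)}\frac{m}{n\Delta^2}.
$$

Combined with (8), this sum is at most $n^{o(1)}e^{-L'}$. For independent events, the probability that at least $j$ occur is at most the $j$th power of the sum of their probabilities. This proves the first claim, since $L'\gtrsim\log n$.

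*Four typical events.* With probability $1-O(\varpi)$, the following all hold.

- **(a)** At most $k_0$ blocks are active.
- **(b)** For every $g$, we have $\big|\sum_SX_{S,g}\mathbf 1\{|X_{S,g}|\le\tau\}\big|\lesssim\tau\log n$.
- **(c)** $\sum_g|\langle y_{T_g},\theta\rangle|\le\Delta^2\sqrt n/\log n$.
- **(d)** $E^\top\bar\Sigma E\le p+p/\log n$.

Event (a) follows from (8) and $\Delta^2\ge n^{c_0/2}$, for a large enough constant $k_0$.

The sum in (b) has mean $O(\Delta^2/\tau)=O(\tau)$ and variance $O(\Delta^2)=O(\tau^2)$. Its terms are bounded by $\tau$, so Bernstein's inequality applies.

For (c), it suffices that $|\langle E_{T_g},\theta\rangle|\le\Delta^2\sqrt n/(2N\log n)$ for all $g$. These variables have total variance $O(\Delta^2)$, and each block contributes at most $\rho\Delta^2$. Use Bernstein's inequality if $\rho\le1$, and Chebyshev's inequality otherwise.

For (d), note that $\bar\Sigma$ is block diagonal. The quadratic form is thus a sum of independent terms in $[0,\kappa B^2|S|]$, with mean $\operatorname{Tr}(\Sigma_z\bar\Sigma)\le p$. By Hoeffding's inequality, (d) holds w.o.p.

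*Accuracy of the screening statistics.* Fix $y$ satisfying (a)–(d). The summands defining $\hat X_g$ have mean

$$
\langle y_{T_g},\theta'\rangle=X_g+z\langle\theta_{T_g},\theta'\rangle=X_g+O(\Delta^2/\sqrt N).
$$

Their second moment is at most $\kappa\|y_{T_g}\|_2^2+\langle y_{T_g},\theta\rangle^2\lesssim n\Delta^4/\log^2n$, because $p\le n\Delta^4$. Each batch mean is therefore within $O(\Delta^2/\sqrt{\log n})$ of its expectation with probability at least $3/4$. Apply Hoeffding's inequality to the number of inaccurate batches. With probability at least $1-Nn^{-D-2}$,

$$
\max_g|\hat X_g-X_g|\lesssim\Delta^2/\sqrt{\log n}.
$$

*The retained coordinates.* Suppose that $k\rho\le1$, and put $\zeta=(\log n)^{-1/4}$. Let $\mathcal G$ be the set of groups that contain the large term of an active block which is not split. Then $|\mathcal G|\le k_0$. By (b) and (6),

$$
\sum_{g\notin\mathcal G}|X_g|\le O(N\tau\log n)+kB\max_S\|\theta'_S\|_1\le(k\rho+o(1))\Delta^2 .
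$$

A discarded group has $|X_g|\ge\zeta\Delta^2/2$. Hence only $O(1/\zeta)$ groups are discarded, and $p-|\mathcal K|=o(p)$.

A retained group has $|X_g|\le2\zeta\Delta^2$. The retained groups in $\mathcal G$ thus contribute $o(\Delta^2)$, and

$$
|\langle E_{\mathcal K},\theta'\rangle|\le(k\rho+o(1))\Delta^2 .
$$

Incoherence gives $\|\theta-\theta_{\mathcal K}\|_2=o(\Delta)$. With (6), this yields $\langle\theta_{\mathcal K},\theta'\rangle\ge(1-o(1))\Delta^2$. The bound on $\mathbb E_{y'}\xi=z\langle y_{\mathcal K},\theta'\rangle$ follows.

Finally, $\|y_{\mathcal K}-E\|_2=o(\sqrt p)$ and $\|E\|_2\le B\sqrt p$. By (c) and (d),

$$
\mathbb E_{y'}\xi^2\le y_{\mathcal K}^\top\bar\Sigma\,y_{\mathcal K}+\langle y_{\mathcal K},\theta\rangle^2\le(1+o(1))V. \qquad ∎
$$

### B.4 Proofs of Theorems 3.2 and 3.3

Take $\eta=\varepsilon/10$. Condition on the pilot rows and on the row to be labeled, on the event of Lemma B.3. The vote involves $n'\ge(1-4\eta)n$ independent copies $\xi_j$ of $\xi$. Note that

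$$
\frac{n\Delta^4}{V}=\big(\mathsf{SNR}^{-2}+\log^{-2}n\big)^{-1}\ge\min\{(1-\eta)\mathsf{SNR}^2,\ \eta\log^2n\}. \tag{9}
$$

*The Catoni vote.* This choice satisfies $e^{-\psi(t)}\le1-t+t^2/2$ for all real $t$. If $k=0$, Markov's inequality bounds the conditional error probability by

$$
\exp\Big(-n'\Big[\frac{\Delta^2}{V}\mathbb E\xi-\frac{\Delta^4}{2V^2}\mathbb E\xi^2\Big]\Big)\le\exp\Big(-(1-4\eta-o(1))\frac{n\Delta^4}{2V}\Big).
$$

By (9) and Lemma B.3, the unconditional error probability of one row is at most

$$
e^{-(1-6\eta)\mathsf{SNR}^2/2}+e^{-(1-o(1))L'}+O(\varpi). \tag{10}
$$

If the partition is known, use the grouping of whole blocks from the proof of Lemma B.2. Then no block is split, and the middle term of (10) is absent.

*The linear vote.* Suppose that $\rho\le1$ and $p\le n^{3-c_0}$. Then $m\le\Delta\sqrt p$. Put

$$
H=\Delta^2\sqrt n+\Delta\sqrt p\,\log^2n .
$$

Given $z_j$, the variable $\langle y_{\mathcal K},E_j\rangle$ has variance $O(p)$. It is a sum of independent centered terms of size $O(m)$. Bernstein's inequality and Lemma B.3(1) show that $\max_j|\xi_j|\le H$ w.o.p.

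Since $|\xi_j|\le4B^2p$, replacing $\xi_j$ by $\xi_j\mathbf 1\{|\xi_j|\le H\}$ changes its mean by $o(1)$. It does not increase the second moment. Furthermore, $\Delta\ge(p/n)^{1/4}$ gives

$$
\frac{H\Delta^2}{V}\le\frac{H\log^2n}{n\Delta^2}\le\frac{\log^2n}{\sqrt n}+\Big(\frac{p}{n^3}\Big)^{1/4}\log^4n=o(1).
$$

Suppose that $k(1+\varepsilon)\rho<1$, so that $1-k\rho\ge\varepsilon/2$. Bernstein's inequality for the truncated variables bounds the conditional error probability by

$$
\exp\Big(-(1-4\eta-o(1))(1-k\rho)^2\frac{n\Delta^4}{2V}\Big)+O(n^{-D-1}).
$$

For the other values of $k$, bound it by one. Sum over $k\le k_0$, using (9) and the first claim of Lemma B.3. The error probability of one row is then at most

$$
(k_0+1)\exp\big(-(1-6\eta)\,\mathcal E((1+\varepsilon)\rho,L')\big)+O(n^{-D-1}). \tag{11}
$$

*Combining the two runs.* Count the errors of each run relative to its own sign $\operatorname{sign}\langle w,\theta\rangle$. At least $0.4n$ rows are labeled by both runs. A wrong alignment therefore requires at least $0.2n$ errors in total. By Markov's inequality, the risk is at most a constant times the bound for one row. Constant factors in front of the exponential terms are absorbed, because the exponents diverge.

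Choose $D$ in (10) so large that $n^{-D}\le1/(n\Delta^2)$. Since $e^{L'}\le n\Delta^2$, we obtain Theorem 3.2(1) and Theorem 3.3.

For $\rho>1$, we have $\mathcal E((1+\varepsilon)\rho,L')=\min\{\mathsf{SNR}^2/2,L'\}$. Theorem 3.2(2) then follows from part 1. For $\rho\le1$, it follows from (11). ∎

## Appendix C. Proofs of the Corollaries

### C.1 Proof of Corollary 4.3

Here $\Delta^2=n^{(\gamma-1)/2+o(1)}=o(p/n)$ and $L=(\lambda_0+o(1))\log n$. Thus, uniformly in $\rho$,

$$
\frac{\mathcal E(\rho,L)}{\log n}=\min_k\big\{k\lambda_0+s_0(1-k\rho)_+^2\big\}+o(1).
$$

The minimum on the right is continuous and nonincreasing in $\rho$. The expression in braces is convex in $k$. So the minimum equals $s_0$ exactly when the term with $k=1$ is at least $s_0$, that is, when

$$
\rho\le\rho_c:=1-\sqrt{1-\lambda_0/s_0}.
$$

Also $\rho=(1+o(1))\rho_c\,m/m_c$. If $m\le m_c$, then $\rho<1$ and $L'=L$ for large $n$. Part 1 follows from Theorems 3.2(2) and 4.1 with $\varepsilon$ arbitrarily small and $D$ large. Part 2 follows from Theorem 4.1. ∎

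### C.2 Proof of Corollary 4.4

We have $e^{3L}\ge\Delta^2(n\Delta/\sqrt p)^2=n\,\mathsf{SNR}^2$, so $\lambda\ge1/3$.

*Part 1.* Let $\Delta_k$ be the $k$th quantity in the maximum defining $\Delta^*$. It solves

$$
\Delta_k(\Delta_k-kb)=\Delta_0^2\sqrt{1-k\lambda}.
$$

For every $t>0$,

$$
\frac{\mathsf{SNR}^2}{2}(1-kt\rho)_+^2=\frac{\Delta^2(\Delta-ktb)_+^2}{\Delta_0^4}\log n. \tag{12}
$$

Since $\Delta^*\asymp\Delta_0\vee b$, both values $\Delta=(1\pm\varepsilon)\Delta^*$ satisfy Assumption 3.1, after decreasing $c_0$ if necessary. They also satisfy $L=(\lambda+o(1))\log n$ and $\Delta^2=o(n)$.

Let $\Delta=(1+\varepsilon)\Delta^*$. Then $\Delta\ge\Delta_1\ge b$, so $L'=L$. For $t\le1+\varepsilon$ and $k<1/\lambda$, the quantity (12) is at least $(1+\varepsilon)^4(1-k\lambda)\log n$. Every other integer $k$ has $k\lambda>1$. Hence $\mathcal E(t\rho,L)\ge(1+c)\log n$ for some $c=c(\varepsilon,\lambda)>0$. Theorem 3.2(2), with a sufficiently small tolerance, gives $n\mathcal R\to0$.

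Let $\Delta=(1-\varepsilon)\Delta^*$. We argue along subsequences, in two cases.

- If $\Delta^2\le p/n$, choose $k$ with $\Delta_k=\Delta^*$. For $t\ge1-\varepsilon$, the quantity (12) is at most $(1-\varepsilon)^4(1-k\lambda)\log n$. Thus $\mathcal E(t\rho,L)\le(1-c)\log n$, and Theorem 4.1 gives $n\mathcal R\to\infty$.
- If $\Delta^2>p/n$, then $\Delta_0=o(b)$ and $e^L>\sqrt n$. Since $\lambda\ne1/2$, this forces $\lambda>1/2$. Hence $\Delta^*=(1+o(1))b$. Proposition 4.2 applies, and $n\,\mathbb Eh\ge\mathbb P(h>0)$ gives the claim.

*Part 2.* At $\Delta=\Delta_0$, the ratio $L/\log n$ stays bounded away from one from below. So $\lambda\ge1$ implies $b^2\vee(nb/\sqrt p)\ge n^{1-o(1)}$. As $p\ge n$, either alternative gives $b^2\ge n^{1-o(1)}$.

For small $\varepsilon$, both values $\Delta^2=n^{1\pm\varepsilon}$ satisfy Assumption 3.1, and $\mathsf{SNR}$ grows polynomially. Proposition 4.2 gives impossibility at $\Delta^2=n^{1-\varepsilon}$. At $\Delta^2=n^{1+\varepsilon}$ we have $L'\ge(1+\varepsilon)\log n$, so Theorem 3.2(1) gives $n\mathcal R\to0$. ∎
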